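\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cale}{{\mathcal E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{On iterated absolute differences: a sharp arithmetic criterion\\ for the exponential limit under regular light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rastegar--Roitershtein characterization of the exponential distribution breaks down for the coefficients $(1,-1)$. For non-negative variables, their equation then says that $|X-X'|$ is distributed as $X$, and it also has lattice solutions. We study when the iteration $X_{n+1}=|X_n-X_n'|$ selects the exponential solution. Let $X_0$ be bounded and non-degenerate, with characteristic function $\varphi$ and support of diameter $L$. We prove that some rescaling of $X_n$ has an exponential limit if and only if $\log(1-|\varphi(t)|^2)=o(t)$ as $t\to\infty$. In that case $nX_n$ converges to the exponential law with mean $L/\log 2$. We obtain the corresponding criterion and constant whenever the upper $e^{-s}$-quantile of $X_1$ is regularly varying in $s$ with index at most one. The initial law may be singular or purely atomic.
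\end{abstract}

\section{Introduction}

This paper gives a necessary and sufficient condition for repeated absolute differences to become exponential, within a class of initial laws defined by tail behavior alone. We write $\cale(\lambda)$ for the exponential law with mean $1/\lambda$, $X'$ for an independent copy of $X$, and $\Rightarrow$ for convergence in distribution. Let $X_0$ be a non-degenerate real random variable with characteristic function $\varphi$, and define the laws of $X_1,X_2,\ldots$ by
\begin{equation}\label{iter}
X_{n+1}\overset{d}{=}|X_n-X_n'|,\qquad n\ge0 .
\end{equation}
The tail of the initial law enters through
\[
Q(s)=\inf\{x\ge 0:P(X_1>x)\le e^{-s}\},\qquad a_n=Q(n)/n .
\]
Its arithmetic enters through the non-increasing function
\[
\Delta(r)=\inf_{0<t\le r}\frac{1-|\varphi(t)|^2}{t^2},
\]
which is small when $X_0$ is nearly carried by an arithmetic progression of step at least $2\pi/r$.

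\begin{theorem}\label{main}
Let $X_0$ be non-degenerate, and suppose that $Q$ is regularly varying at infinity with index $\rho\in[0,1]$. With the convention $0^0=1$, put
\[
\kappa=\rho^{-\rho}\Big(\int_0^1\frac{dr}{1+r^{1-\rho}}\Big)^{1-\rho}.
\]
The following are equivalent:
\begin{itemize}
\item[(a)] $X_n/b_n\Rightarrow\cale(1)$ for some positive numbers $b_n$;
\item[(b)] $X_n/a_n\Rightarrow\cale(\kappa)$ and $E(X_n)\sim a_n/\kappa$;
\item[(c)] $\log\Delta(K/a_n)=o(n)$ for every $K>0$.
\end{itemize}
\end{theorem}

Section~\ref{sec2} contains the proof. Every bounded law is covered: $Q(s)$ then tends to the diameter $L$ of the support, so $\rho=0$ and $\kappa=\log2$. For such a law, an exponential limit exists if and only if
\begin{equation}\label{dio}
\log\big(1-|\varphi(t)|^2\big)=o(t),\qquad t\to\infty,
\end{equation}
and in that case
\[
nX_n\Rightarrow\cale\Big(\frac{\log 2}{L}\Big).
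\]

For example, let $X_0$ take the three values $0<\alpha<1$ with arbitrary positive probabilities. Write $\langle x\rangle$ for the distance from $x$ to $\zz$. Then $1-|\varphi(2\pi\tau)|^2$ is comparable to $\langle\tau\rangle^2+\langle\alpha\tau\rangle^2$, so \eqref{dio} means that $\log\langle q\alpha\rangle=o(q)$ along the integers. The limit theorem therefore holds for almost every $\alpha$ and for every algebraic irrational $\alpha$. It fails, under every norming, for a dense $G_\delta$ set of irrationals. In this example each $X_n$ takes finitely many values, and $\limsup_{t\to\infty}|\varphi(t)|=1$.

If $-\log P(X_1>x)\sim cx^\beta$ with $\beta>1$, then (c) is \eqref{dio} with $o(t^{\beta/(\beta-1)})$ in place of $o(t)$. If $\beta=1$, it says that $X_0$ is non-lattice. In all cases (c) follows from $\limsup_{t\to\infty}|\varphi(t)|<1$. For instance, a standard normal $X_0$ gives $\sqrt n\,X_n\Rightarrow\cale(\sqrt{1-\log2})$. We do not treat $\rho>1$, where $a_n\to\infty$ and (c) is automatic.

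Our starting point is the work of Rastegar and Roitershtein \cite{RR}, who extended Yanev's characterization of the exponential law \cite{Yanev} to linear forms with coefficients of both signs. They needed a non-resonance condition on the coefficients, and Salazar \cite[Section 6.3]{Salazar} has shown that it cannot be dropped for three summands. For two summands it fails only for multiples of $(1,-1)$, where the equation of \cite{RR} is
\begin{equation}\label{fix}
\varphi(t)\varphi(-t)=\tfrac12\big(\varphi(t)+\varphi(-t)\big).
\end{equation}
As noted in \cite{RR}, a fair Bernoulli law on $\{0,d\}$ solves \eqref{fix}, as does the exponential law. The non-negative solutions are the fixed points of \eqref{iter}. Their study goes back to Puri and Rubin \cite{PR}; see also \cite{LR,LN}. Theorem~\ref{main} measures how far the lattice solutions obstruct convergence to the exponential one.

The closest earlier work that we know of is that of Teodorescu \cite{Teo}, who considered \eqref{iter} as a coarse-graining procedure and related its limit to the radius of convergence of the initial moment generating function. Letac's Markov chain, in which one of the two variables has a fixed law, is analyzed in \cite{ALLPZ}. The iteration \eqref{iter} is also the binary tree analogue of the random Gilbreath arrays of Chase, Hunter and Tao \cite{CHT}. They identify long $\{0,d\}$-valued blocks as an obstruction to decay, and tentatively suggest decay of order $1/n$ in a continuous model. Neighboring entries of those arrays are dependent, and our results make no claim about them.

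The proof also gives the unscaled limit for bounded laws, which shows where the Bernoulli solution of \eqref{fix} appears.

\begin{theorem}\label{second}
Let $X_0$ be bounded and non-degenerate. If $X_0$ is non-lattice, then $X_n\Rightarrow0$. Otherwise, let $d$ be the largest number such that $X_1\in d\zz$ almost surely. Then $X_n$ converges in distribution to the uniform law on $\{0,d\}$.
\end{theorem}

We close the introduction by explaining condition (c). One step of \eqref{iter} can at most double $1-|\varphi(t)|^2$. Hence an approximate lattice with exponentially small error survives for a time of order $n$, which gives necessity. Sufficiency is harder, because folding at the origin can decrease $1-|\varphi(t)|^2$ and might create a lattice that was not present initially. The key fact is that, near a lattice and under a fourth moment bound, the \emph{product} of this quantity and the variance increases geometrically, provided the frequency is adjusted at each step. This lets us trace an approximate lattice at time $n$ back to an exponentially accurate one at time zero.

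\section{Proof of Theorem~\ref{main}}\label{sec2}

For a random variable $X$, write
\[
V_X(t)=1-|E(e^{itX})|^2=E\big(1-\cos t(X-X')\big),\qquad \sigma_X^2=\Var X .
\]
For $X=X_n$ we write $V_n$ and $\sigma_n$. Positive constants $c,C$ may change from line to line. Unless called absolute, they may depend on the law of $X_0$ and on fixed parameters, but never on the time indices. Regular variation gives
\[
Q(n)=O(n^2),\qquad 1/a_n=O(n),\qquad a_n/a_j=(j/n)^{1-\rho}+o(1),
\]
the last uniformly for $\delta n\le j\le n$, for each $\delta>0$.

\subsection{Tracing a lattice backward}

\begin{lemma}\label{step}
Let $0<\sigma_X<\infty$ and $Y=|X-X'|$.
\begin{itemize}
\item[(i)] We have $\frac15V_X\le V_Y\le2V_X$ and $\frac23\sigma_X^2\le\sigma_Y^2\le2\sigma_X^2$.
\item[(ii)] For every $K\ge1$ there is $\eta=\eta(K)>0$ with the following property. If $\|X-EX\|_4\le K\sigma_X$ and $V_Y(t)\le\eta$, then some $t'$ satisfies
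\[
|t'-t|\le\frac{\sqrt{5V_Y(t)}}{\sigma_X},\qquad \sigma_X^2V_X(t')\le\tfrac45\,\sigma_Y^2V_Y(t).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{step}]
Put $V=V_X(t)$. Since $E\cos tY=1-V$,
\begin{equation}\label{VY}
V_Y(t)=2V-V^2-(E\sin tY)^2\le 2V.
\end{equation}
Take three independent copies of $X$, and let $Z_1,Z_2,Z_3$ be the values of $y\mapsto e^{ity}$ at their three mutual distances. Put $\zeta=EZ_1$. One of the $Z_i$ is always the product of the other two, so the triangle inequality gives $|\zeta-1|\le\sum_i|Z_i-\zeta|$. Hence $|\zeta-1|\le3\sqrt{V_Y(t)}$, and
\[
2V=E|Z_1-1|^2=V_Y(t)+|\zeta-1|^2\le10V_Y(t).
\]

Let $G=2E(\sign(X-X')\mid X)$. For any three real numbers, the three cyclic versions of $\sign(x-x')\sign(x-x'')$ sum to at most one. Therefore $EG^2\le4/3$. Also, for square integrable $f(X)$,
\begin{equation}\label{G}
E\big[\sign(X-X')\big(f(X)-f(X')\big)\big]=E[Gf(X)].
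\end{equation}
Put $U=(X-EX)/\sigma_X$ and $A=E(GU)$. Then $A^2\le4/3$, $EY=A\sigma_X$ and $\sigma_Y^2=(2-A^2)\sigma_X^2$. This proves (i).

For (ii), multiply $e^{itX}$ by a unimodular constant to obtain $Z$ with $EZ\ge0$. Let $S=\operatorname{Im}Z$ and $N=1-\operatorname{Re}Z$. Then $ES=0$, $ES^2\le V$, $EN\le V$ and $E|Z-1|^4\le 8V$. Moreover,
\[
\sin t(X-X')=S-S'-SN'+S'N .
\]
By \eqref{G}, $E\sin tY=E(GS)+O(V^{3/2})$. Thus \eqref{VY} gives
\begin{equation}\label{VY2}
V_Y(t)=2V-\big(E(GS)\big)^2+O(V^2).
\end{equation}
All implied constants in this proof are absolute.

Set $h=E(SU)$, $w=\sqrt{V-h^2}$ and $B=\sqrt{4/3-A^2}$. Since $\|S-hU\|_2\le w$ and $\|G-AU\|_2\le B$, we have $|E(GS)|\le A|h|+Bw$. Minimizing a quadratic polynomial, we get
\begin{align}
2V-\big(E(GS)\big)^2&\ge\min_{y\in\rr}\big\{2w^2+2y^2-(Ay+Bw)^2\big\}\notag\\
&=\frac{2(2-A^2-B^2)}{2-A^2}\,w^2=\frac43\,\frac{\sigma_X^2}{\sigma_Y^2}\,w^2 .\label{det}
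\end{align}

Take $t'=t-h/\sigma_X$. The bound on $|t'-t|$ follows from $h^2\le V$ and (i). The number $V_X(t')$ is the variance of
\[
Ze^{-ihU}=(Z-ihU)+(Z-1)(e^{-ihU}-1)+(e^{-ihU}-1+ihU).
\]
The first term has variance $w^2$. The other two have $L^2$ norms at most $(8V)^{1/4}K\sqrt V$ and $K^2V/2$. Hence $V_X(t')\le w^2+O(K^4V^{5/4})$. Combining this with \eqref{VY2}, \eqref{det} and (i),
\[
\sigma_X^2V_X(t')\le\Big(\tfrac34+O\big(K^4V_Y(t)^{1/4}\big)\Big)\sigma_Y^2V_Y(t).
\]
This proves (ii) for $\eta$ small enough.
\end{proof}

Given $K\ge1$ and $m\ge 1$, call an index $0\le j<m$ \emph{regular} if
\[
\|X_j-EX_j\|_4\le K\sigma_j\quad\text{and}\quad\sigma_j\ge\sigma_m/K .
\]

\begin{lemma}\label{back}
For every $K\ge1$ there is $\eta_*=\eta_*(K)>0$ with the following property. Suppose that, for each $1\le k\le m$, at most $k/100$ of the indices $m-k,\ldots,m-1$ are irregular. If $t\ge1/(K\sigma_m)$ and $V_m(t)\le\eta_*$, then
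\[
\Delta(2t)\le4K^2\sigma_0^{-2}\sigma_m^4\,(0.9)^m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{back}]
We define $t_m=t,t_{m-1},\ldots,t_0$ in turn, and put $D_j=\sigma_j^2V_j(t_j)$. If $j$ is irregular, take $t_j=t_{j+1}$. Then $D_j\le7.5D_{j+1}$ by Lemma~\ref{step}(i). If $j$ is regular, obtain $t_j$ from $t_{j+1}$ by Lemma~\ref{step}(ii), so that $D_j\le0.8D_{j+1}$. Since $0.8^{0.99}\,7.5^{0.01}<0.9$, as long as the construction proceeds we have
\[
D_j\le(0.9)^{m-j}\sigma_m^2\eta_* .
\]

For regular $j$ we have $\sigma_{j+1}^2\ge\sigma_m^2/(2K^2)$, and hence $V_{j+1}(t_{j+1})\le2K^2(0.9)^{m-j-1}\eta_*$. So the construction reaches $j=0$ if $2K^2\eta_*\le\eta(K)$. The same estimate gives
\[
\sum_j|t_j-t_{j+1}|\le CK^2\sqrt{\eta_*}/\sigma_m
\]
with an absolute $C$. This is at most $t/2$ if $\eta_*\le1$ is small enough. Then $1/(2K\sigma_m)\le t_0\le2t$, and the bound on $D_0$ proves the claim.
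\end{proof}

\subsection{A random walk representation}

Let $Y_1,Y_2,\ldots$ be independent of each other and of $X_1$, with $Y_j$ distributed as $X_j$. For $n\ge1$, put
\begin{gather*}
R_n=\sum_{j=1}^{n-1}Y_j,\qquad T_n(y)=P(X_n>y),\qquad p_n=T_n(0),\\
H_n(x)=\sum_{j=1}^{n-1}E[X_j;X_j\le x].
\end{gather*}
By symmetry, $T_{n+1}(y)=2ET_n(y+Y_n)$ for $y\ge0$. Induction gives
\begin{equation}\label{rep}
T_n(y)=2^{n-1}P(X_1-R_n>y),\qquad y\ge0 .
\end{equation}
A related inequality for Gilbreath arrays appears in \cite[Section 2]{CHT}. Values of $X_1$ above $Q(n)$ contribute very little to \eqref{rep}, since
\begin{equation}\label{trunc}
2^nP\big(X_1>Q(n)\big)\le(2/e)^n,\qquad 2^nE\big[X_1^4;X_1>Q(n)\big]=o(a_n^4).
\end{equation}
Indeed, the last expectation is at most $\sum_{k\ge n}Q(k+1)^4e^{-k}$.

In the next lemma, (i) is a weak form of an inequality of Alon and Yuster \cite{AY}, and (ii) is an instance of Mantel's theorem on triangle-free graphs.

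\begin{lemma}\label{elem}
Let $j\ge1$ and $x>0$. Then:
\begin{itemize}
\item[(i)] $P(X_j\le kx)\le5k\,P(X_j\le x)$ for all real $k\ge1$;
\item[(ii)] $P(x\le X_j<2x)\le1/2$;
\item[(iii)] $p_j\ge\min\{p_1,1/2\}>0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{elem}]
Let $X=X_{j-1}$ and $\pi_i=P(ix\le X<(i+1)x)$. Then
\[
P(X_j\le kx)\le\sum_{|i-l|\le\lceil k\rceil}\pi_i\pi_l\le(2\lceil k\rceil+1)\sum_i\pi_i^2\le 5k\,P(X_j\le x).
\]

For (ii), call $u,v$ adjacent if $x\le|u-v|<2x$. Let $D(u)$ be the probability that $X$ is adjacent to $u$, and let $p=ED(X)$. Adjacent points have no common neighbor, so $D(u)+D(v)\le1$ for them. Integrating over adjacent pairs gives $2p^2\le2E[D(X)^2]\le p$.

Finally, $1-p_{j+1}$ is the sum of the squared masses of the atoms of $X_j$. By (ii), it is at most $\max\{1-p_j,1/2\}$. This gives (iii).
\end{proof}

Fix $n$ and write $L=Q(n)$. For $1\le j\le n$ and $y\ge0$, let
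\[
\widetilde T_j(y)=2^{j-1}P(X_1-R_j>y,\ X_1\le L),
\]
so that $0\le T_j-\widetilde T_j\le(2/e)^n$. For $v\le L$ and $x>0$, independence gives
\begin{align*}
L\,P(R_j<v)&\ge E[R_j;R_j<v]\\
&\ge\sum_{i<j}E[Y_i;Y_i\le x]\,P(R_j-Y_i<v-x)\ge H_j(x)P(R_j<v-x).
\end{align*}
Taking $v=X_1-y$ and integrating over $\{X_1\le L\}$, we obtain
\begin{equation}\label{tail}
H_j(x)\,\widetilde T_j(y+x)\le L\,\widetilde T_j(y).
\end{equation}
We deduce that, at most times, the part of $X_j$ far above the scale $a_n$ consists of at most one cluster.

\begin{lemma}\label{cluster}
Let $0<\varepsilon\le1/8$, $(2/e)^n\le\varepsilon/2$, $L=Q(n)>0$ and $x>0$. For all but at most $72\varepsilon^{-4}L/x$ of the indices $1\le j\le n$, there is $d_j\ge x$ such that
\[
P\big(X_j>x,\ X_j\notin[d_j,(1+\varepsilon)d_j]\big)\le2\varepsilon .
\]
For these indices, $P(X_j\le x)\ge1/2-2\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{cluster}]
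For $0<y\le L$, the increments of $H_j(y)$ in $j$ are at most $L$. By \eqref{tail},
\[
\widetilde T_j(y)\le\min\Big\{1,\frac{L}{H_j(y)}\Big\}\le\frac{3L}{L+H_{j+1}(y)} .
\]
Therefore
\[
\sum_{j\le n}\widetilde T_j(y)^2E[X_j;X_j\le y]\le\int_0^\infty\frac{9L^2\,dh}{(L+h)^2}=9L .
\]
The sum vanishes for $y>L$. Integration against $y^{-2}dy$ over $(x,\infty)$ gives
\begin{equation}\label{act}
\sum_{j\le n}E\Big[X_j\int_{X_j}^\infty\widetilde T_j(y)^2\,\frac{dy}{y^2};\ X_j>x\Big]\le\frac{9L}x .
\end{equation}

If $T_j(x)\le\varepsilon$, take $d_j=x$. Otherwise, let $d_j$ be the least number with $P(x<X_j\le d_j)\ge\varepsilon$. Then $P(x<X_j<d_j)\le\varepsilon$, so the first assertion can fail only if $T_j((1+\varepsilon)d_j)>\varepsilon$. In that case $\widetilde T_j\ge\varepsilon/2$ on $[0,(1+\varepsilon)d_j]$, and the $j$th term of \eqref{act} is at least
\[
\frac{\varepsilon^2}4\,E\Big[1-\frac{X_j}{(1+\varepsilon)d_j};\ x<X_j\le d_j\Big]\ge\frac{\varepsilon^4}8 .
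\]
This bounds the number of exceptions. The last assertion follows from Lemma~\ref{elem}(ii).
\end{proof}

Taking $\varepsilon=1/8$, we get an absolute constant $C_0$ such that, for all large $n$ and all $x>0$,
\begin{equation}\label{count}
\#\{1\le j\le n:P(X_j\le x)<1/4\}\le C_0\,Q(n)/x .
\end{equation}

\subsection{Excluding long Bernoulli phases}

\begin{lemma}\label{drift}
Let $n\to\infty$ along a sequence, and put $L=Q(n)$. Suppose that $x=x_n\in(0,L]$ satisfies $x/a_n\to\infty$ and $H_n(x)/L\to0$. Then $\Delta(4\pi/x)\le e^{-n/50}$ for all large $n$ in the sequence.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{drift}]
Note that $L/x=o(n)$. We show that most of the $X_j$, $j<n$, are close to fair Bernoulli variables, and then apply Lemma~\ref{back}.

Put $q_j=P(X_j\le x)$ and $J=\{1\le j<n:q_j<1/4\}$. Fix $\delta\in(0,1)$ and let $L'=Q(\delta n)$. Then $L'\ge cL$ and $P(X_1\ge L')\ge e^{-\delta n}$. By \eqref{count}, there is a fixed $\gamma\in(0,1]$ with $\gamma x|J|\le L'/2$.

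Condition on $Y_j\le\gamma x$ for $j\in J$, and on $Y_j\le x$ for the other $j<n$. The sum of the latter variables has conditional mean at most $4H_n(x)=o(L')$. Thus $R_n<L'$ with conditional probability at least $1/2$, and \eqref{rep} gives
\begin{equation}\label{prod}
1\ge 2^{n-2}e^{-\delta n}\prod_{j\in J}P(X_j\le\gamma x)\prod_{j\notin J}q_j .
\end{equation}
For $j\in J$, let $k_j$ be the least integer $k\ge 0$ with $P(X_j\le2^kx)\ge1/4$. Lemma~\ref{elem}(i) gives $P(X_j\le\gamma x)\ge\gamma2^{-k_j}/20$. Summing \eqref{count} over the levels $2^kx$ gives $\sum_{j\in J}k_j\le2C_0L/x$. So the first product in \eqref{prod} is $e^{-o(n)}$. Since $\delta$ is arbitrary,
\[
\sum_{j\notin J}\log(2q_j)\le o(n).
\]
Each term is at least $-\log2$. By Lemma~\ref{cluster}, for every fixed small $\varepsilon$, all but $o(n)$ terms are at least $\log(1-4\varepsilon)$. Hence the negative parts sum to $o(n)$, and then so do the positive parts. It follows that $\sum_{j<n}|q_j-1/2|=o(n)$.

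Now fix $\varepsilon\le1/100$, to be specified below. We also have
\[
\sum_{j<n}P(\varepsilon x<X_j\le x)\le\frac{H_n(x)}{\varepsilon x}=o(n).
\]
By Lemma~\ref{cluster}, all but $o(n)$ indices $j<n$ therefore admit $d_j\ge x$ with
\begin{equation}\label{bern}
P(X_j\le\varepsilon d_j)\ge\tfrac12-3\varepsilon,\qquad P\big(d_j\le X_j\le(1+\varepsilon)d_j\big)\ge\tfrac12-3\varepsilon .
\end{equation}
For these indices, $d_j\le L$, $\sigma_j\ge d_j/3$ and $V_j(2\pi/d_j)\le25\varepsilon$.

To control fourth moments, let $s_j=\inf\{y:H_j(y)\ge3L\}$. This sequence is non-increasing, and $s_j\ge x\ge a_n$ for $j\le n$. When $s_j$ is finite, \eqref{tail} gives $\widetilde T_j(ks_j)\le3^{-k}$ for all integers $k\ge0$. With \eqref{trunc}, this shows that $\|X_j\|_4\le Cs_j$ for an absolute $C$. It also gives $T_j(s_j)\le1/3+o(1)$, so that $d_j\le s_j$ under \eqref{bern}.

Group the indices satisfying \eqref{bern} according to the number $y=2^kx\le L$ for which $y\le d_j<2y$. Each index $j$ in a group adds at least $y/3$ to $H_i(4y)$ for all $i>j$. So all but at most $10L/y$ indices of the group have $s_j\le4y$. The total number of exceptions is at most $20L/x=o(n)$. Call the remaining indices \emph{good}. They satisfy \eqref{bern} and
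\[
d_j\le s_j\le4d_j,\qquad s_j/12\le\sigma_j\le\|X_j\|_4\le Cs_j .
\]
Since $s_j$ is non-increasing, there is an absolute $K$ such that, whenever $m$ is good, every good $j<m$ is regular and $2\pi/d_m\ge1/(K\sigma_m)$. As $K$ does not depend on $\varepsilon$, we may choose $\varepsilon$ with $25\varepsilon\le\eta_*(K)$.

Only $o(n)$ indices in $[0,n)$ are not good. By the Hardy--Littlewood maximal inequality on $\zz$, only $o(n)$ indices $m$ are the right endpoint of an integer interval in $[0,n)$ in which the proportion of such indices exceeds $1/200$. Choose any other $m\in[n/2,n)$. Then $m$ is good, and at most $(k+1)/200\le k/100$ of its $k$ predecessors are irregular, for each $1\le k\le m$. Lemma~\ref{back}, with $t=2\pi/d_m\le2\pi/x$, gives
\[
\Delta(4\pi/x)\le CL^4(0.9)^{n/2}\le e^{-n/50}
\]
for large $n$.
\end{proof}

\subsection{Sufficiency: (c) implies (b)}

Assume (c). There are $K,\theta>0$ such that, for all large $n$,
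\begin{equation}\label{H}
H_n(Ka_n)\ge\theta Q(n).
\end{equation}
Otherwise, a diagonal choice would give a sequence as in Lemma~\ref{drift}. Along it $\Delta(1/a_n)\le\Delta(4\pi/x)\le e^{-n/50}$, contrary to (c).

If $\rho=0$, we may take $\theta=3$ after increasing $K$. To see this, note that $H_m(\theta a_m/2)\le\theta Q(m)/2$. So the values in $(\theta a_m/2,Ka_m]$ contribute at least $\theta Q(m)/2$ to $H_m(Ka_m)$. Apply this to $m=\lfloor\gamma^in\rfloor$, where $\gamma=\theta/(4K)$ and $0\le i\le\lceil8/\theta\rceil$. Since $Q(m)\sim Q(n)$ and $a_m\sim\gamma^{-i}a_n$, these intervals are disjoint for large $n$, and their contributions add up to at least $3Q(n)$.

\paragraph{Step 1: exponential tilting.}
We use Cram\'er's change of measure. Under $P_\lambda$, $\lambda>0$, let the $Y_j$ be independent, with their original laws reweighted by $e^{-\lambda y}/E(e^{-\lambda Y_j})$. Splitting the range of $\lambda Y_j$ into unit intervals and using Lemma~\ref{elem}(i), we get
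\[
E\big[(\lambda Y_j)^pe^{-\lambda Y_j}\big]\le C_pP(\lambda Y_j\le1),\qquad p=0,1,2,3.
\]
Also $E(e^{-\lambda Y_j})\ge e^{-1}P(\lambda Y_j\le1)$. Using Lemma~\ref{elem}(i) once more, we obtain, uniformly in $j$ and $\lambda$,
\begin{equation}\label{tilt}
E_\lambda(\lambda Y_j)^3\le C,\qquad P_\lambda(\lambda Y_j\le\delta)\ge c_\delta>0\quad(\delta>0).
\end{equation}

Write $\lambda=z/a_n$ and $g_n(z)=-n^{-1}\log E(e^{-\lambda R_n})$. Then $g_n'(z)=E_\lambda(R_n)/Q(n)$ is continuous and strictly decreasing. By \eqref{H} and \eqref{tilt},
\begin{equation}\label{g1}
\theta e^{-Kz}\le g_n'(z)\le C/z .
\end{equation}
Let $z$ range over a compact subset of $(0,\infty)$. The means $E_\lambda(\lambda Y_j)$, $j<n$, are bounded and have sum at least $cn$. So a positive proportion of them are bounded away from zero. By the second bound in \eqref{tilt}, the corresponding variances are bounded away from zero as well. Thus, on such compact sets,
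\begin{equation}\label{g2}
c\le-g_n''(z)=\frac{\Var_\lambda(R_n)}{na_n^2}\le C .
\end{equation}

Define $z_n$ and $\ell_n$ by
\begin{equation}\label{saddle}
\ell_n=g_n'(z_n),\qquad(\rho z_n)^\rho=\ell_n^{1-\rho}.
\end{equation}
The second equation means $\ell_n=1$ if $\rho=0$, and $z_n=1$ if $\rho=1$. By \eqref{g1} and monotonicity, there is a unique solution, and both $z_n$ and $\ell_n$ stay in a compact subset of $(0,\infty)$. For $\rho=0$ this uses $g_n'(1/K)\ge3/e>1$. By \eqref{g2}, there is $\delta_0>0$ such that every $\ell$ with $|\ell-\ell_n|\le\delta_0$ equals $g_n'(z)$ for some $z\in[z_n/2,2z_n]$, and
\begin{equation}\label{lip}
|z-z_n|\le C|\ell-\ell_n| .
\end{equation}

For all $\ell\ge0$, let $I_n(\ell)=\sup_{z\ge0}\{g_n(z)-z\ell\}$. For $\ell$ and $z$ as in \eqref{lip}, put $W=(\ell Q(n)-R_n)/a_n$. Then
\begin{equation}\label{change}
P(W>y)=e^{-nI_n(\ell)}E_\lambda\big[e^{-zW};W>y\big].
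\end{equation}
Under $P_\lambda$, the variable $W$ is a sum of independent centered terms. Its variance $v^2$ is comparable to $n$, and the third absolute moments of the terms sum to $O(n)$. By the Berry--Esseen theorem \cite[XVI.5]{Feller}, its distribution function is uniformly within $C/\sqrt n$ of that of $N(0,v^2)$. Hence, for all $y$ and a large fixed $M$,
\begin{equation}\label{BE}
P_\lambda(y<W\le y+1)\le\frac C{\sqrt n},\qquad P_\lambda(1<W\le M)\ge\frac c{\sqrt n}.
\end{equation}
By \eqref{change}, uniformly for $|\ell-\ell_n|\le\delta_0$ and $y\ge0$,
\begin{gather}
P(W>0)\ge cn^{-1/2}e^{-nI_n(\ell)},\label{low}\\
P(W>1\mid W>0)\ge c,\qquad P(W>y\mid W>0)\le Ce^{-cy}.\label{over}
\end{gather}

\paragraph{Step 2: the scale of $X_n$.}
Put $\xi=X_1/Q(n)$. We claim that, for every $\delta\in(0,1)$, there is $c>0$ such that
\begin{equation}\label{conc}
P\big(|\xi-\ell_n|>\delta\ \big|\ X_1>R_n\big)\le e^{-cn}\qquad\text{for large }n.
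\end{equation}
The event $\xi>1$ has exponentially small conditional probability by \eqref{rep}, \eqref{trunc} and Lemma~\ref{elem}(iii). For the remaining values we use Chernoff's bound $P(R_n<\ell Q(n))\le e^{-nI_n(\ell)}$. By \eqref{g2}, $g_n(z_n+h)\ge g_n(z_n)+h\ell_n-Ch^2$ for small $|h|$. This gives
\begin{equation}\label{convex}
I_n(\ell)\ge I_n(\ell_n)-z_n(\ell-\ell_n)+c\min\{|\ell-\ell_n|,1\}^2 .
\end{equation}

Suppose that $\rho>0$, and let $\beta=1/\rho\ge1$. Regular variation of $Q$ gives $-n^{-1}\log P(\xi\ge\ell)\to\ell^\beta$. By monotonicity, the convergence is uniform on bounded subsets of $[0,\infty)$. By \eqref{saddle}, the convex function $\ell^\beta$ has derivative $z_n$ at $\ell_n$. So \eqref{convex} shows that
\[
\ell^\beta+I_n(\ell)\ge\ell_n^\beta+I_n(\ell_n)+c\delta^2\qquad\text{if }|\ell-\ell_n|>\delta .
\]
Partitioning $[0,1]$ into finitely many short intervals, we get for large $n$
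\[
P\big(\xi\le1,\ |\xi-\ell_n|>\delta,\ X_1>R_n\big)\le e^{-n(\ell_n^\beta+I_n(\ell_n)+c\delta^2/2)} .
\]
On the other hand, by \eqref{low},
\[
P(X_1>R_n)\ge P(\xi\ge\ell_n)\,P\big(R_n<\ell_nQ(n)\big)\ge e^{-n(\ell_n^\beta+I_n(\ell_n)+o(1))}.
\]
This proves \eqref{conc} for $\rho>0$.

If $\rho=0$, then $\ell_n=1$, and \eqref{convex} gives $P(\xi<1-\delta,\ X_1>R_n)\le e^{-n(I_n(1)+z_n\delta)}$. For any small fixed $\delta'>0$, slow variation gives $P(\xi\ge1-\delta')=e^{-o(n)}$. Also $I_n(1-\delta')\le I_n(1)+2z_n\delta'$, because $I_n'(\ell)=-z$ in the range of \eqref{lip}. Taking $\delta'<\delta/4$ and using \eqref{low} at $\ell=1-\delta'$ proves \eqref{conc} in this case too.

By \eqref{rep}, the law of $X_n/a_n$ given $X_n>0$ is a mixture of the laws of $W=(\ell Q(n)-R_n)/a_n$ given $W>0$. The mixing law of $\ell$ is that of $\xi$ given $X_1>R_n$. Thus \eqref{over}, \eqref{conc}, \eqref{trunc} and Lemma~\ref{elem}(iii) give $EX_n^4\le Ca_n^4$ and $EX_n^2\ge ca_n^2$. Since $2\sigma_n^2=EX_{n+1}^2$, for all large $n$ we have
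\begin{equation}\label{scale}
ca_n\le\sigma_n\le\|X_n\|_4\le Ca_n .
\end{equation}

\paragraph{Step 3: the shape of $X_n$.}
Fix $0<u_1<u_2$. By \eqref{scale}, for a suitable $K$ and all large $m$, every $j\in[m/200,m)$ is regular and $u_1/a_m\ge1/(K\sigma_m)$. The counting hypothesis of Lemma~\ref{back} then holds. If $V_m(u/a_m)\le\eta_*(K)$ for some $u\in[u_1,u_2]$, that lemma gives $\Delta(2u_2/a_m)\le Ca_m^4(0.9)^m$. For large $m$ this contradicts (c). Therefore
\begin{equation}\label{nonlat}
\liminf_{m\to\infty}\ \inf_{u_1\le u\le u_2}V_m(u/a_m)>0 .
\end{equation}

This bound survives tilting. Indeed, for any $M>0$,
\begin{align*}
1-\big|E_\lambda e^{iuY_j/a_n}\big|^2&\ge E\Big[\Big(1-\cos\frac{u(Y_j-Y_j')}{a_n}\Big)e^{-\lambda(Y_j+Y_j')}\Big]\\
&\ge e^{-2zM}\big(V_j(u/a_n)-4P(X_j>Ma_n)\big).
\end{align*}
By \eqref{scale} and \eqref{nonlat}, for a large fixed $M$ the right-hand side is bounded away from zero when $n/2\le j<n$ and $u_1\le|u|\le u_2$. So $|E_\lambda e^{iuW}|\le e^{-cn}$ for such $u$.

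Near the origin, the variance and third moment bounds give $|E_\lambda e^{iuW}|\le e^{-cnu^2}$. Also $W/v\Rightarrow N(0,1)$ under $P_\lambda$. Fourier inversion now yields
\[
\sqrt{2\pi}\,v\,E_\lambda f(W)\to\int_\rr f(y)\,dy
\]
for every continuous integrable $f$ whose Fourier transform has compact support. As in Stone's local limit theorem \cite{Stone} (see \cite[Section 10.2]{Breiman}), the same convergence follows for continuous $f$ with compact support. All of this holds along any sequence of levels $\ell$ with $|\ell-\ell_n|\le\delta_0$, and hence uniformly in $\ell$. Using the first bound in \eqref{BE} to control the tail, we obtain
\[
\sqrt{2\pi}\,v\,E_\lambda\big[e^{-zW};W>y\big]=z^{-1}e^{-zy}+o(1),\qquad y\ge0 .
\]
By \eqref{change}, $P(W>y\mid W>0)=e^{-zy}+o(1)$. Mixing over $\ell$ and using \eqref{lip} and \eqref{conc}, we get
\[
P(X_n>ya_n\mid X_n>0)=e^{-z_ny}+o(1),\qquad y\ge0 .
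\]

In particular, the largest mass of $X_n$ at a positive point tends to zero. Hence $1-p_{n+1}=(1-p_n)^2+o(1)$. Since $p_n$ is bounded away from zero, this forces $p_n\to1$. Therefore
\begin{equation}\label{shape}
\lambda_nX_n\Rightarrow\cale(1),\qquad\text{where }\lambda_n=z_n/a_n .
\end{equation}

\paragraph{Step 4: the constant.}
It remains to show that $z_n\to\kappa$; convergence of the means then follows from \eqref{scale}. If $\rho=1$, then $z_n=1=\kappa$. So let $\rho<1$.

By \eqref{shape}, $E_{\lambda_n}(\lambda_nY_j)=\lambda_n/(\lambda_j+\lambda_n)+o(1)$ uniformly for $\delta n\le j<n$. For the other $j$, these means are bounded by \eqref{tilt}. Hence
\begin{equation}\label{ell}
\ell_n=\frac1{nz_n}\sum_{j<n}E_{\lambda_n}(\lambda_nY_j)=\frac1n\sum_{\delta n\le j<n}\frac1{z_j(j/n)^{1-\rho}+z_n}+O(\delta)+o(1).
\end{equation}
By \eqref{saddle}, $\ell_n=\psi(z_n)$, where $\psi(z)=(\rho z)^{\rho/(1-\rho)}$ is continuous and non-decreasing. Let $\bar z=\limsup z_n$ and $\underline z=\liminf z_n$. Pass to the limit in \eqref{ell} along subsequences attaining these values, and let $\delta\to0$. We get
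\[
\psi(\bar z)\le\int_0^1\frac{dr}{\underline z\,r^{1-\rho}+\bar z}\le\int_0^1\frac{dr}{\bar z\,r^{1-\rho}+\underline z}\le\psi(\underline z).
\]
If $\bar z>\underline z$, the middle inequality is strict, which is impossible. So $z_n$ has a limit $z$, and $z\psi(z)=\int_0^1(1+r^{1-\rho})^{-1}dr$. This means $z=\kappa$, and (b) is proved.

\subsection{Necessity: (a) implies (c)}

Clearly (b) implies (a). Assume (a). Since $\cale(1)$ is a fixed point of \eqref{iter}, both $X_{j+1}/b_j$ and $X_{j+1}/b_{j+1}$ converge to it. Hence $b_{j+1}/b_j\to1$. Moreover, locally uniformly in $u$,
\begin{equation}\label{Vlim}
V_j(u/b_j)\to\frac{u^2}{1+u^2}.
\end{equation}

Suppose that (c) fails. Then there are $K>0$, $\delta\in(0,1)$ and, for infinitely many $n$, numbers $0<t_n\le K/a_n$ with $V_0(t_n)\le t_n^2e^{-\delta n}$. The $t_n$ are bounded away from zero, because $V_0(t)/t^2\to\sigma_0^2$ as $t\to0$. Since $t_n=O(n)$ and $V_j\le2^jV_0$,
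\begin{equation}\label{small}
\max_{j\le\delta n}V_j(t_n)\to0 .
\end{equation}
By \eqref{count} with $x=4C_0a_n/\delta$, there is $j_n\in[\delta n/2,\delta n]$ with $P(X_{j_n}\le x)\ge1/4$. By (a), $b_{j_n}=O(a_n)$. So $b_{j_n}t_n$ is bounded, and \eqref{Vlim} and \eqref{small} force $b_{j_n}t_n\to0$.

Passing to a subsequence, we may assume that $t_n\to t_*\in(0,\infty]$. If $t_*<\infty$, then $V_0(t_*)=0$, so all $X_j$, $j\ge1$, take values in $(2\pi/t_*)\zz$. Then (a) requires $b_j\to\infty$, contrary to $b_{j_n}t_n\to0$.

If $t_*=\infty$, let $i_n$ be the last index $i<j_n$ with $b_it_n\ge1$. Then $i_n\to\infty$, and $b_{i_n}t_n\to1$ because $b_{j+1}/b_j\to1$. By \eqref{Vlim}, $V_{i_n}(t_n)\to1/2$, contrary to \eqref{small}. Thus (c) holds. \qed

\section{Proof of Theorem~\ref{second}}

Since $X_0$ is bounded, $Q(n)$ tends to a finite positive limit, and the lemmas of Section~\ref{sec2} apply. Let $H_\infty=\lim_n H_n$. By \eqref{tail}, $T_n(x)\to0$ whenever $H_\infty(x)=\infty$.

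Let $X_0$ be non-lattice, so that $\Delta(r)>0$ for all $r$. Suppose that $H_\infty(x_0)<\infty$ for some $x_0>0$. By dominated convergence, $H_\infty(x)\to0$ as $x\to0$. Choose $x_n\to0$ so slowly that $nx_n\to\infty$ and $\log\Delta(4\pi/x_n)=o(n)$. This contradicts Lemma~\ref{drift}. Hence $H_\infty(x)=\infty$ for all $x>0$, and $X_n\Rightarrow0$.

In the lattice case, all $X_n$, $n\ge1$, take values in one finite subset of $d\zz$. By Lemma~\ref{elem}(iii), there is a least $x>0$ with $\sum_nP(X_n=x)=\infty$. Then $T_n(x)\to0$ and $P(0<X_n<x)\to0$. It follows that
\[
1-2p_{n+1}=(1-2p_n)^2+o(1).
\]
Lemma~\ref{elem} gives $c\le p_n\le1/2+o(1)$, and so $p_n\to1/2$.

Finally, put $r_n=P(X_n\notin x\zz)$ for $n\ge1$. Then $r_n\to0$ and $r_{n+1}\ge2r_n(1-r_n)$. Also $r_n<1$, since $X_n$ has an atom at zero. If $r_1$ were positive, all $r_n$ would be positive and eventually non-decreasing, which is impossible. Thus $X_1\in x\zz$ almost surely, and $x=d$ by the maximality of $d$. \qed

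\end{document}
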